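\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate,1]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Snz}{\mathcal{S}_{\mathrm{nz}}}
\newcommand{\Srs}{\mathcal{S}_{\mathrm{rs}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sym}{Sym}

\title{Convergent Appraisals under Homophily, and Robust Failure of
Social Balance in Large Groups under Homophily and Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
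\maketitle

\begin{abstract}
Mei, Cisneros-Velarde, Chen, Friedkin and Bullo introduced a homophily-based and an influence-based model of interpersonal appraisals. They proved convergence to social balance when all appraisals stay away from zero, and their simulations suggested that this condition is generic. We prove two results on what happens without it. First, every solution of the homophily-based model whose initial matrix has no zero row converges. The limit consists of isolated balanced cliques and a set of agents whose appraisals vanish. Second, the condition is not generic in large groups. In both models, for every sufficiently large number of agents, there is a nonempty open set of initial conditions from which balance is never reached and all appraisals decay exponentially. For the influence-based model, the set is open in the model's domain of row-scaled symmetric matrices. The proof constructs a stable periodic orbit of the rescaled dynamics.
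\end{abstract}

\section{Introduction}

\paragraph*{Motivation and problem description}
A complete signed network is structurally balanced when its members form at most two camps, with friendship inside each camp and hostility between them. Mei et al.~\cite{Mei} proposed two bounded discrete-time models to explain how such a state arises, one driven by homophily and one by influence. Their main theorem, proved for each model, says that three properties of a solution are equivalent: all appraisals are eventually bounded away from zero; balance is reached in finite time; and the appraisal matrix converges to a fixed point of rank one.

That theorem leaves two questions open. It does not say whether a solution converges when the three properties fail. It also does not say how often they hold. On the basis of simulations, \cite{Mei} suggests that they hold for generic initial conditions. We answer the first question for the homophily-based model, and we show that the suggestion is false for large groups in both models.

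\paragraph*{Literature review}
Balance theory goes back to Heider~\cite{Heider} and to Cartwright and Harary~\cite{CH}. Continuous-time models with real appraisals were studied by Ku{\l}akowski et al.~\cite{KGG}, Marvel et al.~\cite{Marvel} and Traag et al.~\cite{Traag}. The last paper proves that $\dot X=XX^\top$ generically produces balance, although its solutions blow up. The homophily-based model of~\cite{Mei} is a normalized discrete counterpart of this equation.

Later work has mostly considered other dynamics, such as gradient flows~\cite{CFPB} and randomized updates on incomplete graphs~\cite{MCFD}. Liu et al.~\cite{Liu} couple appraisals with opinions and prove a similar equivalence, again testing genericity by simulation. For the homophily-based model, the recent review~\cite[Section~4.2.7]{Review} reports the conditional theorem and the numerical evidence of~\cite{Mei}. We know of no stronger result.

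Our proofs borrow several ideas. The convergence proof extends the analysis of maximal entries in~\cite{Mei} to limits of trajectories that may have zero rows. Annihilating the state of a linear system by periodic output feedback is a classical device~\cite{MAW,AW}. So is the creation of sinks from homoclinic tangencies~\cite{Newhouse}, or from small changes of the derivative along a long periodic orbit~\cite{Franks,BDP}. Our construction starts from a signed product graph with two eigenvalues, of the kind used by Huang~\cite{Huang} and by Hong et al.~\cite{HLL}.

\paragraph*{Contributions}
First, we remove the non-vanishing hypothesis from the convergence theorem for the homophily-based model. Every solution starting from a matrix without zero rows converges, and we describe the form of the limit (Theorem~\ref{thm:conv}). It follows that, for two or more agents, balance is reached as soon as the appraisals that do not tend to zero form a connected graph.

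Second, we show that vanishing appraisals cannot be excluded by discarding a null set or a meagre set. For every sufficiently large group, both models have open sets of initial conditions whose solutions tend to zero and are never balanced (Theorems~\ref{thm:HbM} and~\ref{thm:IbM}; in the latter, openness is relative to the domain of the model). In this respect the normalized homophily model differs from the continuous-time one. We give no explicit bound on the group size required.

\paragraph*{Organization}
Section~\ref{sec:not} fixes notation. Sections~\ref{sec:HbM} and~\ref{sec:IbM} treat the two models. Section~\ref{sec:constr} contains the construction common to both. Section~\ref{sec:concl} discusses the scope of the results.

\section{Notations and basic concepts}\label{sec:not}

\paragraph*{Notations}
The operations $|X|$ and $\sign(X)$ act entrywise, with $\sign(0)=0$, and so do powers and reciprocals of vectors. We write $\odot$ for the entrywise product, $\one$ for the all-ones vector, and $|X|_{\max}=\max_{i,j}|X_{ij}|$. Rows, columns and principal submatrices are denoted by $X_{i*}$, $X_{*j}$ and $X_{\cI\cI}$. The space of symmetric $r\times r$ matrices is $\Sym_r$. The set $\Snz$ consists of the real $n\times n$ matrices with no zero row. The set $\Srs$ consists of the matrices $\diag(b)T$, where $b$ is a positive vector and $T$ is symmetric with positive diagonal.

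\paragraph*{Appraisal matrices and social balance}
The entry $X_{ij}$ is agent $i$'s appraisal of agent $j$, and $G(X)$ is the weighted digraph of $X$. Along a solution $X(t)$ we put
\[
W(t)=\diag(|X(t)|\one)^{-1}X(t).
\]

\begin{definition}[Social balance and non-vanishing appraisals]
The network $G(X)$ satisfies \emph{social balance} if $\sign(X)=bb^\top$ for some $b\in\{-1,1\}^n$. A solution satisfies the \emph{non-vanishing appraisal condition} if $\liminf_{t\to\infty}\min_{i,j}|X_{ij}(t)|>0$.
\end{definition}

By \cite[Lemma~2.2]{Mei}, this notion of balance agrees with the usual definition by triads.

\section{Homophily-based Model}\label{sec:HbM}

\begin{definition}[Homophily-based model~\cite{Mei}]
For $X(0)\in\Snz$, let
\begin{equation}\label{eq:HbM}
X(t+1)=W(t)X(t)^\top .
\end{equation}
\end{definition}

We recall the following from \cite[Proposition~3.3, Theorem~3.7 and its proof]{Mei}. Solutions remain in $\Snz$, positive multiples of solutions are solutions, and $|X(t)|_{\max}$ is non-increasing. Once $G(X(t))$ is balanced it stays balanced. Finally, the following are equivalent:
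\begin{enumerate}[label=(\alph*)]
\item the non-vanishing appraisal condition holds;
\item $G(X(t))$ satisfies social balance for all large $t$;
\item $X(t)\to\alpha bb^\top$ for some $\alpha>0$ and $b\in\{-1,1\}^n$.
\end{enumerate}

\begin{theorem}[Convergence of every solution]\label{thm:conv}
Consider system~\eqref{eq:HbM} with any $X(0)\in\Snz$.
\begin{enumerate}
\item The limit $X^*=\lim_{t\to\infty}X(t)$ exists. The agents split into sets $\cI_0,\cI_1,\dots,\cI_p$, where $p\ge0$ and $\cI_0$ may be empty, such that $X^*_{\cI_k\cI_k}=\alpha_kb_kb_k^\top$ for $1\le k\le p$, with $\alpha_k>0$ and $b_k\in\{-1,1\}^{\cI_k}$. All other entries of $X^*$ are zero.
\item Each subnetwork on $\cI_1,\dots,\cI_p$ satisfies social balance after finitely many steps.
\item For $n\ge2$, properties (a)--(c) are equivalent to the following: the undirected graph that joins $i$ and $j$ whenever $X_{ij}(t)\not\to0$ is connected.
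\end{enumerate}
\end{theorem}

The invariance principle used in~\cite{Mei} does not apply here, because the update has no continuous extension to matrices with zero rows. A tiny row can become large in a single step.

\begin{proof}
Statements (ii) and (iii) follow at once from (i). Call a set $\cJ$ of agents \emph{detached} if $X_{ij}(t)\to0$ whenever exactly one of $i,j$ lies in $\cJ$. The set of all agents is detached. We show that, if $\cJ$ is detached and $X_{\cJ\cJ}(t)\not\to0$, then $\cJ$ contains a nonempty detached set $\cI$ with $X_{\cI\cI}(t)\to m\,bb^\top$ for some $m>0$ and some sign vector $b$. Since $\cJ\setminus\cI$ is again detached, (i) follows by induction.

Let $m(t)=|X_{\cJ\cJ}(t)|_{\max}$. Equation~\eqref{eq:HbM} gives
\begin{equation}\label{eq:rowcol}
|X_{ij}(t+1)|\le\max_k|X_{jk}(t)|.
\end{equation}
Hence $m(t+1)\le\max\{m(t),\epsilon(t)\}$ with $\epsilon(t)\to0$. Since $m(t)\not\to0$, it is eventually non-increasing, with a limit $m>0$. By~\eqref{eq:rowcol} and K\"onig's lemma, there are $j_t\in\cJ$ with $|X_{j_{t+1}j_t}(t)|\ge m$ for all large $t$.

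Every sequence of times tending to infinity has a subsequence $t_k$ along which
\[
X(t_k+s)\to Y(s),\qquad W(t_k+s)\to U(s),\qquad j_{t_k+s}\to i_s\qquad\text{for all }s\in\mathbb{Z}.
\]
We call this a \emph{limit trajectory}. It satisfies $Y(s+1)=U(s)Y(s)^\top$, $\|U_{i*}(s)\|_1=1$ and $Y_{i*}(s)=\|Y_{i*}(s)\|_1U_{i*}(s)$. The entries of $Y(s)$ between $\cJ$ and its complement vanish, and $|Y_{\cJ\cJ}(s)|_{\max}=m$. Put
\[
\cE(s)=\{(i,j)\in\cJ\times\cJ : |Y_{ij}(s)|=m\},
\]
so that $(i_{s+1},i_s)\in\cE(s)$. The update equation gives two facts.
\begin{enumerate}[label=F.\arabic*)]
\item If $(i,j)\in\cE(s+1)$, then $Y_{jk}(s)=\pm m\sign(U_{ik}(s))$ whenever $U_{ik}(s)\ne0$, with the same sign $\pm$ for all such $k$.
\item If $Y_{j*}(s)\neq0$, then $Y_{jj}(s+1)=\|Y_{j*}(s)\|_2^2/\|Y_{j*}(s)\|_1>0$. If $Y_{j*}(s)=0$, then $Y_{*j}(s+1)=0$.
\end{enumerate}
Call $\cI\subseteq\cJ$ a \emph{core} of $Y(s)$ if $Y_{\cI\cI}(s)=m\,bb^\top$ for a sign vector $b$ and all other entries in these rows and columns vanish. We prove three claims.

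\smallskip
\emph{C.1) If $|s|$ is large, each pair in $\cE(s)$ lies in $\cI\times\cI$ for a core $\cI$ of $Y(s)$.}

By F.2, the set of nonzero rows grows with $s$, so it is constant on a left tail and on a right tail of $\mathbb{Z}$. Consider either tail, shortening it when necessary. There $Y(s)$ is sign-symmetric, and each nonzero row has a positive diagonal entry. By F.1 with $k=i$, $(i,j)\in\cE(s+1)$ implies $(j,i)\in\cE(s)$. The size of $\cE(s)$ is therefore monotone, and on a shorter tail $\cE(s+1)$ is exactly the transpose of $\cE(s)$.

Now F.1 shows that $(j,i)\in\cE(s)$ and $Y_{ik}(s)\ne0$ imply $(j,k)\in\cE(s)$. Thus $(j,i)\in\cE(s)$ gives $\{j\}\times\cI\subseteq\cE(s)$, where $\cI$ is the component of $G(Y(s))$ containing $i$ and $j$. It follows that $\cI\times\{j\}\subseteq\cE(s+1)$. The same argument at time $s+1$ gives $\cI\times\cI\subseteq\cE(s+1)$. Hence $\cI\times\cI\subseteq\cE(s)$, and by F.1 the rows of $Y(s)$ indexed by $\cI$ agree up to sign. Their diagonal entries are positive, so $\cI$ is a core.

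\smallskip
\emph{C.2) For every $s$, if $(i,j),(i',j)\in\cE(s)$, then rows $i$ and $i'$ of $Y(s)$ agree up to sign. If $(i,j),(i,j')\in\cE(s)$, then so do columns $j$ and $j'$.}

This holds on the left tail by C.1. Assume it at time $s$, and let $(i,j)\in\cE(s+1)$. The vector $\sign(Y_{jk}(s))Y_{*k}(s)$ is the same for all $k$ with $(j,k)\in\cE(s)$. Since $Y_{i*}(s+1)^\top=\sum_kU_{ik}(s)Y_{*k}(s)$, fact F.1 gives
\begin{equation}\label{eq:copy}
Y_{i*}(s+1)^\top=\pm Y_{*k}(s)\qquad\text{whenever }(j,k)\in\cE(s).
\end{equation}
This proves the statement on rows at time $s+1$. If also $(i,j')\in\cE(s+1)$, choose $k$ with $U_{ik}(s)\neq0$. Then $(j,k),(j',k)\in\cE(s)$, so rows $j,j'$ of $Y(s)$ agree up to sign. Hence so do columns $j,j'$ of $Y(s+1)$.

\smallskip
Let $c(s)$ be column $i_s$ of $Y(s)$, and let $r(s)^\top$ be row $i_{s+1}$. Call a vector \emph{pure} if its entries lie in $\{0,\pm m\}$.

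\smallskip
\emph{C.3) For every $s$, the vectors $c(s)$ and $r(s)$ are pure, and the support of $c(s)$ is contained in that of $c(s+1)$.}

We have $c(s+1)=U(s)r(s)$, and $r(s+1)=\pm c(s)$ by~\eqref{eq:copy}. By C.1, both vectors are pure for large $s$. Suppose that $c(s+1)$ is pure. Its entry $i_{s+1}$ equals $\|r(s)\|_2^2/\|r(s)\|_1>0$, so it equals $m$. Since $\|r(s)\|_\infty\le m$, the vector $r(s)$ is pure, and hence so is $c(s-1)$. Backward induction gives purity for all $s$. If $c_k(s)\ne0$, then $Y_{k*}(s)=\pm r(s)^\top$ by C.2, and therefore $c_k(s+1)=\pm m$.

\smallskip
Since C.3 holds in every limit trajectory, the sets $\{k:|X_{kj_t}(t)|>m/2\}$ are non-decreasing in $t$ for large $t$. They are thus eventually equal to one nonempty set $\cI\subseteq\cJ$. In every limit trajectory, all $c(s)$ and $r(s)$ are then pure with support $\cI$. By C.2 and the nonnegativity of the diagonal, $\cI$ is a core of every $Y(s)$, and the update gives $Y_{\cI\cI}(s+1)=Y_{\cI\cI}(s)$. Consequently $\cI$ is detached, $X_{\cI\cI}(t)$ approaches the finite set of matrices $m\,bb^\top$, and its increments tend to zero. It therefore converges to one of these matrices.
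\end{proof}

The set $\cI_0$ can contain every agent. For example, $X(0)=I-\one\one^\top/n$ gives $X(t)=(n/(2n-2))^tX(0)$, which tends to zero for $n\ge3$. The next theorem shows that such decay can survive all small perturbations of the initial condition.

\begin{theorem}[Robust failure of balance under homophily]\label{thm:HbM}
For every $\Gamma>1$ there is $n_0$ with the following property. For each $n\ge n_0$ there is a nonempty set $\mathcal{U}\subset\Snz$, open in $\R^{n\times n}$ and invariant under positive scaling, such that every solution of~\eqref{eq:HbM} starting in $\mathcal{U}$ satisfies:
\begin{enumerate}
\item $|X(t)|_{\max}\le\Gamma^{-t}|X(0)|_{\max}$ for all $t\geq 0$;
\item $G(X(t))$ does not satisfy social balance at any time.
\end{enumerate}
In particular, for $n\ge n_0$, balance fails with positive probability when the entries of $X(0)$ are independent and uniform on $[-1,1]$.
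\end{theorem}

The proof is given in Section~\ref{sec:constr}.

\section{Influence-based Model}\label{sec:IbM}

\begin{definition}[Influence-based model~\cite{Mei}]
For $X(0)\in\Srs$, let
\begin{equation}\label{eq:IbM}
X(t+1)=W(t)X(t).
\end{equation}
\end{definition}

By \cite[Section~4]{Mei}, solutions remain in $\Srs$, positive multiples of solutions are solutions, and a solution that is balanced at some time satisfies the non-vanishing appraisal condition.

\begin{theorem}[Robust failure of balance under influence]\label{thm:IbM}
For every $\Gamma>1$ and all sufficiently large $n$, there is a nonempty, relatively open set $\mathcal{U}\subset\Srs$, invariant under positive scaling, such that every solution of~\eqref{eq:IbM} starting in $\mathcal{U}$ satisfies (i) and (ii) of Theorem~\ref{thm:HbM}.
\end{theorem}

In \cite[Section~5.1]{Mei}, initial conditions are sampled as $\diag(b)T$, with $b$ uniform on $[0,1]^n$ and $T$ uniform among symmetric matrices with entries in $[-1,1]$. The set $\mathcal{U}$ has positive probability under this law.

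\section{Construction of the open sets}\label{sec:constr}

Throughout this section, $h=2$ for the homophily-based model and $h=1$ for the influence-based model. In both theorems (ii) follows from (i), because balance implies non-vanishing appraisals.

The plan is as follows. We begin with a matrix that the dynamics merely rescales and that has many zero entries. Near this matrix, the absolute values in the normalization act as a nonlinear feedback. By splitting the agents into slightly different subtypes, we can prescribe this feedback with considerable freedom. We choose it so that the rescaled dynamics has a stable periodic orbit.

\subsection{Reduction to a population of types}

Let $T_t$ be symmetric with positive diagonal, let $b_t$ be positive vectors, and put $B_t=\diag(b_t)$. Suppose that
\begin{equation}\label{eq:lift}
T_{t+1}=T_tB_t^hT_t,\qquad b_{t+h}=1/\big(|T_t|\,b_t^{h-1}\big).
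\end{equation}
For $X(t)=B_{t+h-1}T_tB_t^{h-1}$ we have $W(t)=B_{t+h}T_tB_t^{h-1}$. Hence $X(t)$ solves~\eqref{eq:HbM} if $h=2$ and~\eqref{eq:IbM} if $h=1$. Multiplying any of $T_t,b_t,\dots,b_{t+h-1}$ by a positive constant changes the later terms only by positive constants.

\begin{definition}[Populations and traps]
A \emph{population} is a finite set $\Sigma$ of types. Each type has a nonzero vector $v\in\R^r$ and two weights $\pi_v,u_v>0$, and the vectors span $\R^r$. We use the same letter for a type and its vector, although distinct types may have equal vectors.

A \emph{state} is a tuple $(A,b_0,\dots,b_{h-1})$, where $A\in\Sym_r$ is positive definite with trace $r$, and each $b_k\in\R^\Sigma$ is positive with first entry $1$. Its successor is the state $(A^+,b_1,\dots,b_h)$ given by
\begin{equation}\label{eq:pop}
A^+\propto A\Big(\sum_v\pi_vb_{0,v}^h\,vv^\top\Big)A,\qquad
b_{h,v}\propto\frac{u_v}{\sum_w\pi_wu_w|v^\top Aw|\,b_{0,w}^{h-1}} .
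\end{equation}
A \emph{trap} is a nonempty compact set of states that is mapped into its own interior. The population is \emph{stationary with factor $\rho$} if the graph joining non-orthogonal types is connected and
\begin{equation}\label{eq:stat}
\sum_v\pi_vvv^\top=I,\qquad \sum_w\pi_w|v^\top w|\,u_w=\rho u_v\quad\text{for all }v.
\end{equation}
\end{definition}

\begin{proposition}[Existence of traps]\label{prop:trap}
For every $\Gamma>1$ there is a stationary population with factor $\rho>\Gamma$ that has the following property. There are arbitrarily small perturbations of its vectors and weights that have traps contained in arbitrarily small neighborhoods of $(I,\one,\dots,\one)$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:HbM} and~\ref{thm:IbM}, assuming Proposition~\ref{prop:trap}]
Suppose that there are $n_v$ agents of type $v$, with $n_v$ proportional to $\pi_vu_v^2$. Let $V_0\in\R^{n\times r}$ have a row $v^\top/u_v$ for each agent of type $v$. If $T=V_0AV_0^\top$ and the vectors $b_k$ are constant on types, then~\eqref{eq:lift} reduces to~\eqref{eq:pop}, up to positive factors.

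The ratio $|X(t+1)|_{\max}/|X(t)|_{\max}$ is then a continuous function of the state and the population, given by a formula that also makes sense for non-integer $n_v$. By~\eqref{eq:stat}, it equals $1/\rho$ for the stationary population at $(I,\one,\dots,\one)$. We may thus fix a population with a trap on which this ratio is less than $1/\Gamma$ and $G(T)$ is connected. These properties survive small changes of $\pi$. So, for every large $n$, we may assume that the $n_v$ are positive integers with sum $n$.

Next we allow arbitrary symmetric perturbations of $T$. Let $T=VAV^\top+\Delta$ with $\Delta$ symmetric, and put $\Omega=V^\top B_0^hV$. Expanding the products shows that $TB_0^hT=V^+A^+(V^+)^\top+\Delta^+$, where
\[
A^+=A\Omega A,\qquad V^+=V+\Delta B_0^hV\Omega^{-1}A^{-1},\qquad
\Delta^+=\Delta\big(B_0^h-B_0^hV\Omega^{-1}V^\top B_0^h\big)\Delta .
\]
We divide $A^+$ and $\Delta^+$ by the same constant to restore the trace of $A^+$. We also fix one representative agent of each type, and normalize each $b_k$ at the representative of the first type. Consider the conditions:
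\begin{enumerate}[label=(\arabic*)]
\item $A$ and the values of $b_0,\dots,b_{h-1}$ at the representatives form a state in the trap;
\item each $b_k$ varies by at most $\delta'$ within each type;
\item $\|V-V_0\|\le\delta$ and $\|\Delta\|\le\delta$.
\end{enumerate}
If $\delta=0$, the new vector $b_h$ is constant on types. If also $\delta'=0$, the new state lies in the interior of the trap. By compactness we can choose $\delta'>0$, and then $\delta>0$, such that (1)--(3) imply (1) and (2) at the next step and keep the ratio below $1/\Gamma$. Under (1)--(3), there is also a constant $C_0$ with
\[
\|\Delta^+\|\le C_0\|\Delta\|^2,\qquad \|V^+-V\|\le C_0\|\Delta\|.
\]
If initially $V=V_0$ and $\Delta$ is small enough, the changes of $V$ therefore sum to less than $\delta$, and (1)--(3) hold forever.

Choose an interior state of the trap. Let $(T_0^*,b_0^*,\dots,b_{h-1}^*)$ be the corresponding initial data for~\eqref{eq:lift}, and let $\hat X$ be their appraisal matrix. We have shown that the ratio is always below $1/\Gamma$ for all initial data near these. The same applies to their successor, which also lies in the interior of the trap.

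For $h=1$, let $X(0)=\diag(b)T\in\Srs$ be near $\hat X$. The relations $b_i/b_j=X_{ij}(0)/X_{ji}(0)$ along a spanning tree of $G(\hat X)$ show that $(T,b)$, suitably scaled, is near $(T_0^*,b_0^*)$. For $h=2$, let $X(0)$ be any matrix near $\hat X$. Then $X(1)=B_2T_1B_1$ with
\[
b_1=b_1^*,\qquad T_1=B_1^{-1}X(0)X(0)^\top B_1^{-1},\qquad b_2=b_1/(|X(0)|\one).
\]
These data are continuous in $X(0)$, and at $\hat X$ they are the successor of the starred data. The ratio at $t=0$ is below $1/\Gamma$ by continuity. In both cases, the positive multiples of a small open neighborhood of $\hat X$ form the required set $\mathcal U$.
\end{proof}

It remains to prove Proposition~\ref{prop:trap}.

\subsection{A stationary population}

Let $q\equiv1\pmod4$ be a large prime. Paley's construction~\cite{Paley} gives a symmetric orthogonal matrix $H$ of order $q+1$ with zero diagonal and all other entries $\pm q^{-1/2}$. Put $r=(q+1)^2$ and
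\[
C=\tfrac12(H\otimes I+I\otimes H),\quad S=\tfrac12(H\otimes I-I\otimes H),\quad F=H\otimes H,\quad
P=\frac12\begin{bmatrix}I+C&S\\S&I-C\end{bmatrix}.
\]
Then $C^2=(I+F)/2$, $S^2=(I-F)/2$, $CS=SC=0$, $FC=C$ and $FS=-S$. Hence $P$ is an orthogonal projection of rank $r$. Write $P_{ij}=v_i^\top v_j$ with $v_1,\dots,v_{2r}\in\R^r$. Then $\sum_iv_iv_i^\top=I$ and $\|v_i\|_2^2=1/2$, and $G(P)$ is connected.

Each index $i$ consists of a cell of the $(q+1)\times(q+1)$ grid and a \emph{class} $\chi_i$, equal to $1$ in the first block and $-1$ in the second. Two indices are \emph{partners} if they have the same class and their cells differ in both coordinates. Each index has $q^2$ partners, and partners have orthogonal vectors. Let $E_0=\sum_i\chi_iv_iv_i^\top$. The matrix with entries $v_i^\top E_0v_j$ is
\[
P\diag(\chi)P=\tfrac14\diag(I+2C+F,\;-I+2C-F).
\]
With $\hat F=\diag(F,F)$, it follows that
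\begin{equation}\label{eq:partners}
v_i^\top v_j=0\quad\Longrightarrow\quad v_i^\top E_0v_j=\tfrac14\chi_i\hat F_{ij}.
\end{equation}
The last number is $\pm1/(4q)$ for partners and zero otherwise.

Let $R=2C\odot C=2S\odot S$. This is the adjacency matrix of the rook's graph of the grid, divided by $2q$. Its eigenvalues are $1$, which is simple, $(q-1)/(2q)$ and $-1/q$. Put $\rho_0=\sqrt q+1/2$, $l=1/(2\rho_0)$, and
\begin{gather*}
L_0=\frac{|P|}{\rho_0}=lI+l\sqrt q\begin{bmatrix}R&R\\R&R\end{bmatrix},\qquad
K_0=2P\odot P=\frac12I+\frac14\begin{bmatrix}R&R\\R&R\end{bmatrix},\\
Q=4P\odot(\hat FP)=\frac12\begin{bmatrix}R&-R\\-R&R\end{bmatrix}.
\end{gather*}
These matrices are symmetric, $L_0$ and $K_0$ are stochastic, and
\begin{equation}\label{eq:spec}
L_0\chi=l\chi,\qquad K_0\chi=\chi/2,\qquad Q\chi=\chi,\qquad \|Q|_{\chi^\perp}\|_2\le1/2 .
\end{equation}
Also $\sign(P)=I+2\sqrt q\,(2P-I)$, so that $\sign(P)P=2\rho_0P$.

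We now add light types, so that the matrices $vv^\top$ span $\Sym_r$. Let $\Pi_j=I-2v_jv_j^\top$ be the projection onto $v_j^\perp$, and let $\mathcal Y$ be the indexed family of all vectors $\pm\Pi_jv_k$. Each $y\in\mathcal Y$ is a combination of two of the $v_i$, and $\sum_yyy^\top=(4r-4)I$.

For small $\eta>0$, the set $\Sigma$ consists of the \emph{base} types $v_i$, of weight $\pi_v=c_\eta$, and the \emph{light} types $v_i+\eta y$ with $y\in\mathcal Y$, of weight $\pi_v=c_\eta\eta$. In either case we call $i$ the \emph{root} of $v$ and put $\chi_v=\chi_i$. The matrix $\sum_v\pi_vvv^\top$ is scalar. We choose $c_\eta$ to make it $I$, so that $c_\eta\to1$ as $\eta\to0$.

Let $\rho$ and $u$ be the Perron eigenvalue and eigenvector of the irreducible matrix $(\pi_w|v^\top w|)_{v,w}$. The population is then stationary. In the limit $\eta\to0$ this matrix has the simple dominant eigenvalue $\rho_0$, with eigenvector $\one$. Thus $\rho\to\rho_0$, and we normalize $u$ so that $u\to\one$.

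Put $\kappa_{vw}=\pi_wu_w/(\rho u_v)$. For $\beta\in\R^\Sigma$ and $a\in\Sym_r$, define
\[
D\beta=\sum_v\pi_v\beta_vvv^\top,\quad
(L\beta)_v=\sum_w\kappa_{vw}|v^\top w|\beta_w,\quad
(Ka)_v=\sum_w\kappa_{vw}\sign(v^\top w)\,v^\top aw .
\]
Then $D\one=I$ and $L\one=KI=\one$. The map $D$ is onto $\Sym_r$, because its range contains every $v_iy^\top+yv_i^\top$. The matrix $L$ is stochastic and primitive, so its spectral radius on $\R^\Sigma/\R\one$ is less than $1$.

Let $E=D\chi$. Since $\sum_i\chi_i=0$, we have $E=c_\eta(1+\eta|\mathcal Y|)E_0$. Call a pair of types \emph{active}, and write $v\sim w$, if $v^\top w=0$ and $v^\top Ew\neq0$.

Below, all limits are taken as $\eta\downarrow0$ with $q$ fixed. The numbers $v^\top w$ and $v^\top E_0w$ are polynomials in $\eta$, so their signs are constant for small $\eta>0$. Moreover, $\kappa_{vw}$ tends to $1/\rho_0$ if $w$ is a base type and to $0$ otherwise. On the base coordinates, $L$ therefore tends to $L_0$, and $KD$ tends to $\rho_0^{-1}P\odot(\sign(P)P)=K_0$.

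\subsection{An auxiliary feedback system}

A \emph{feedback} $\phi$ consists of a function $\phi_v$ for each type and a function $\phi_{vw}=\phi_{wv}$ for each active pair, all defined on $[0,2]$. It is \emph{admissible} if these functions are convex, the slopes of each $\phi_v$ are less than $1/16$ in absolute value, and those of each $\phi_{vw}$ are less than $1/(8|\Sigma|^2)$. Define
\[
\Phi(a)_v=\sum_{w\sim v}\kappa_{vw}|v^\top Ew|\,(\phi_v+\phi_w+\phi_{vw})\Big(\frac{v^\top aw}{v^\top Ew}\Big)
\]
whenever all the arguments lie in $[0,2]$. We study the system
\begin{equation}\label{eq:aux}
a_{t+1}=2a_t+hD\beta_t,\qquad \beta_{t+h}=-(h-1)L\beta_t-Ka_t-\Phi(a_t).
\end{equation}
Its state $(a_t,\beta_t,\dots,\beta_{t+h-1})$ lies in
\[
Z=(\Sym_r/\R I)\times(\R^\Sigma/\R\one)^h .
\]
Section~\ref{sec:real} shows that~\eqref{eq:aux} is a rescaled limit of~\eqref{eq:pop}.

For a real vector $\sigma$ indexed by the types and the active pairs, put
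\[
M(\sigma,a)_v=\sum_{w\sim v}\kappa_{vw}\sign(v^\top Ew)\,(\sigma_v+\sigma_w+\sigma_{vw})\,v^\top aw .
\]
Then $\Phi(xE)=M(\phi(x),E)$, and the derivative of $\Phi$ at $xE$ is $M(\phi'(x),\cdot)$. Let $J(\sigma)$ be the linear map of $Z$ obtained from~\eqref{eq:aux} by replacing $\Phi$ with $M(\sigma,\cdot)$. The Jacobian of~\eqref{eq:aux} at a state with $a=xE$ is $J(\phi'(x))$.

We first design a feedback with an invariant curve along which points are expanded and then sent to the origin. Fix a smooth function $\theta:\R\to\R$ with $\theta(x)=4x$ for $x\le3/4$ and $\theta(x)=0$ for $x\ge1$. Write $\theta^k$ for its $k$th iterate, and put
\begin{gather*}
g(x)=\frac{\theta(x)-2x}{h},\qquad x_*=\frac{4^{-h}}2,\qquad \psi(x)=\max\{x-x_*,0\}^3,\\
\zeta(x)=\big(xE,\;g(x)\chi,\dots,g(\theta^{h-1}(x))\chi\big).
\end{gather*}

\begin{lemma}[Nominal feedback]\label{lem:nominal}
For sufficiently large $q$, and then sufficiently small $\eta$:
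\begin{enumerate}
\item the map $\sigma\mapsto M(\sigma,E)$ is onto $\R^\Sigma$;
\item there is an admissible $C^2$ feedback for which~\eqref{eq:aux} maps $\zeta(x)$ to $\zeta(\theta(x))$ for all $x\in[0,2]$. Its functions are linear on $[0,x_*]$ and have positive second derivatives on $(x_*,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a type $v$ with root $i$, let $\mathcal N_v$ be the set of partners $j$ of $i$ with $v^\top v_j=0$. It contains all $q^2$ partners if $v$ is a base type. If $v$ is light, it contains every partner whose cell avoids two further rows and two further columns. Hence $(q-2)^2\le|\mathcal N_v|\le q^2$.

Set the pair coordinates of $\sigma$ to zero. By~\eqref{eq:partners},
\begin{equation}\label{eq:Mlim}
M(\sigma,E)_v\longrightarrow\frac1{4q\rho_0}\sum_{j\in\mathcal N_v}(\sigma_v+\sigma_{v_j}).
\end{equation}
The limit matrix is block triangular, and its light block is diagonal and positive. On each base class it is a positive multiple of $q^2I+(\one\one^\top-I)\otimes(\one\one^\top-I)$, whose eigenvalues are $2q^2$, $q^2-q$ and $q^2+1$. So it is invertible, which proves (i).

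For (ii), take $\phi_{vw}=\eta\psi$. For a constant $\omega$ to be chosen, define the functions $\phi_v$ as the unique solution of
\begin{equation}\label{eq:target}
M(\phi(x),E)=\omega\psi(x)\one-g(\theta^h(x))\chi-(h-1)g(x)L\chi-xKE .
\end{equation}
Substitution in~\eqref{eq:aux} shows that $\zeta(x)$ is mapped to $\zeta(\theta(x))$, because multiples of $\one$ vanish in the quotient.

The functions $\phi_v$ lie in the finite-dimensional space $\mathcal F$ spanned by $x$, $\psi$, $g$ and $g\circ\theta^h$. The last two of these are linear on $[0,3x_*/2]$. Hence each $f\in\mathcal F$ is linear on $[0,x_*]$, and $f''/\psi''$ is bounded on $(x_*,2]$. The set $\mathcal F_+$ of those $f$ for which this ratio has a positive infimum is open in $\mathcal F$. Since $0<l<1$, we can choose $\omega$, independently of $q$, such that both functions
\[
f_{\pm1}(x)=\omega\psi(x)\mp\big(g(\theta^h(x))+(h-1)l\,g(x)+x/2\big)
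\]
belong to $\mathcal F_+$.

We have $(L\chi)_v\to l\chi_v$ and $(KE)_v\to\chi_v/2-d_v$. Here $d_v$ is the contribution of the at most $4q$ partners outside $\mathcal N_v$, so $|d_v|\le1/\rho_0$, and $d_v=0$ for base types. Entry $v$ of the right-hand side of~\eqref{eq:target} thus tends to $f_{\chi_v}(x)+d_vx$. By~\eqref{eq:Mlim},
\begin{equation}\label{eq:philim}
\phi_v\longrightarrow\Big(\frac{4q\rho_0}{|\mathcal N_v|}-\frac{2\rho_0}{q}\Big)f_{\chi_v}+\frac{4q\rho_0}{|\mathcal N_v|}\,d_v\,x\qquad\text{in }\mathcal F .
\end{equation}
The coefficient of $f_{\chi_v}$ is at least $2\rho_0/q$, so these limits lie in $\mathcal F_+$. Their slopes are $O(q^{-1/2})$, uniformly in $v$. Choose $q$ so that the slopes are below $1/16$ in absolute value, and then take $\eta$ small. Since $|\Sigma|$ does not depend on $\eta$, the bound on $\phi_{vw}'$ holds as well.
\end{proof}

Let $\phi$ be this nominal feedback, and put $J_0=J(\phi'(0))$. Differentiating the relation in (ii) gives
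\begin{equation}\label{eq:tangent}
J(\phi'(x))\,\zeta'(x)=\theta'(x)\,\zeta'(\theta(x)).
\end{equation}
In particular, $J_0\zeta'(0)=4\zeta'(0)$.

\begin{lemma}[The dominant mode]\label{lem:dom}
For sufficiently small $\eta$:
\begin{enumerate}
\item $4$ is a simple eigenvalue of $J_0$, and all other eigenvalues have modulus less than $4$;
\item let $\ell$ be the corresponding left eigenvector, with $\ell(\zeta'(0))=1$. If the first component of $z\in Z$ is nonzero, then the affine function $\sigma\mapsto\ell(J(\sigma)z)$ is not constant.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on $\Sym_r\times(\R^\Sigma)^h$, before taking quotients. There too $J_0\zeta'(0)=4\zeta'(0)$, since $\psi'(0)=0$. The class of $\zeta'(0)$ in $Z$ is nonzero, so (i) and the left eigenvector pass to $Z$.

Put $\tilde K=K+M(\phi'(0),\cdot)$ and $\gamma=\frac2h(4^h+(h-1)l)+\frac12$. Thus $\gamma=17/2$ if $h=1$, and $\gamma=33/2+l$ if $h=2$. By~\eqref{eq:philim}, $\phi_{v_i}'(0)\to-2\rho_0\gamma\chi_i/q$. Together with~\eqref{eq:partners}, this gives
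\[
M(\phi'(0),a)_{v_i}\longrightarrow-4\gamma\sum_j\hat F_{ij}\,v_i^\top av_j .
\]
So $\tilde KD\to K_0-\gamma Q$ on the base coordinates.

In the limit, the light columns of $D$ and $L$ vanish, so the light coordinates contribute only the eigenvalue $0$. Eliminating $a$ shows that the rest of the characteristic polynomial is $\det\Theta(s)$, up to a power of $s-2$, where
\[
\Theta(s)=(s-2)\big(s^hI+(h-1)L_0\big)+hK_0-h\gamma Q .
\]
By~\eqref{eq:spec}, $\Theta(s)$ multiplies $\chi$ by $(s-4)(s+2)$ if $h=1$, and by $(s-4)(s^2+2s+8+l)$ if $h=2$. The roots other than $4$ have modulus at most $3$.

On $\chi^\perp$, for $|s|\ge4$, the smallest singular value of the first term of $\Theta(s)$ is at least $8$ if $h=1$ and at least $30$ if $h=2$. The other terms have total norm at most $h+h\gamma/2$, which is less than $6$ and $20$ respectively. So $\Theta(s)$ is invertible on $\chi^\perp$. This proves (i) in the limit, and hence for small $\eta$.

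For (ii), let $\ell_0$ and $\lambda$ be the first and last components of $\ell$. They have limits, because the eigenvalue is simple in the limit. The eigenvector equations read
\[
2\ell_0=-\lambda^\top\tilde K,\qquad 4^h\lambda^\top+(h-1)\lambda^\top L=h\,\ell_0D,
\]
and for $h=2$ the middle component of $\ell$ is $4\lambda$. In the limit, $\lambda$ is therefore nonzero, vanishes on light types, and satisfies $\lambda^\top\Theta(4)=0$. So on base types it tends to $\lambda_*\chi$ with $\lambda_*\ne0$. Entry $v$ of the second equation is
\[
4^h\frac{\lambda_v}{\pi_v}=h\,\ell_0(vv^\top)-(h-1)\sum_w\lambda_w\frac{|v^\top w|\,u_v}{\rho u_w}.
\]
The limit of the right-hand side depends only on the root of $v$. Hence $\lambda_v/\pi_v\to\lambda_*\chi_v$ for all types. For small $\eta$, the entries of $\lambda$ thus have one strict sign on each class.

Let $a$ represent the first component of $z$. The coefficient of $\sigma_{vw}$ in $\ell(J(\sigma)z)$ is
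\[
\pm(\lambda_v\kappa_{vw}+\lambda_w\kappa_{wv})\,v^\top aw .
\]
If the function is constant, then $v^\top aw=0$ for every active pair within one class. Fix $j$ and a partner $i$ of $j$. The types $v_i$ and $v_i+\eta\Pi_jv_k$, for every $k$, form such pairs with $v_j$. It follows that $\Pi_jav_j=0$, so each $v_j$ is an eigenvector of $a$. Non-orthogonal eigenvectors of a symmetric matrix have the same eigenvalue, and $G(P)$ is connected. Hence $a\in\R I$.
\end{proof}

We now fix $q$ and $\eta$ such that both lemmas hold and $\rho>\Gamma$.

\begin{lemma}[A stable periodic orbit]\label{lem:orbit}
There is an admissible $C^2$ feedback for which~\eqref{eq:aux} has a periodic orbit with $a_t=x_tE$ and $0<x_t<2$, such that the product of the Jacobians over one period has spectral radius less than $1$.
\end{lemma}

\begin{proof}
Let $Z_0$ be the subspace of those $z\in Z$ for which the first component of $J_0^tz$ vanishes for all $t\ge0$. It is invariant under $J_0$, and every $J(\sigma)$ agrees with $J_0$ on it. On $Z_0$ the dynamics is $\beta_{t+h}=-(h-1)L\beta_t$, so $J_0|_{Z_0}$ has spectral radius less than $1$. It suffices to make the product of the Jacobians map $Z$ into $Z_0$.

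Let $d=\dim Z$, and fix distinct \emph{heights} $c_1,\dots,c_{2d}\in(1,2)$. The \emph{marked points} $c_k4^{-j}$, $0\le j\le h$, are distinct and lie in $(x_*,2)$, where the nominal functions have positive second derivatives. By adding small bump functions we obtain $\delta>0$ with the following property. Any change of size at most $\delta$ in the values and slopes at the marked points is realized by an admissible $C^2$ feedback that equals $\phi$ on $[0,x_*]$.

A \emph{pass} of height $c$ and length $N>h$ is the sequence $c4^{-N},\dots,c4^{-1},c$, together with vectors $\sigma^0,\dots,\sigma^h$ such that $\sigma^j$ is within $\delta$ of $\phi'(c4^{j-h})$. All but the last $h+1$ points of a pass are less than $x_*$. Its \emph{matrix} is
\[
J(\sigma^h)\cdots J(\sigma^0)\,J_0^{N-h}.
\]
The next two claims hold for each of the heights.

\smallskip
\emph{C.1) For every $z\in Z$ there are arbitrarily long passes whose matrices send $z$ either into $Z_0$ or outside $\ker\ell$.}

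If $J_0^Nz\in Z_0$ for some $N$, every long pass will do. Otherwise the first component of $J_0^Nz$ is nonzero for infinitely many $N$. A change of $\sigma$ at time $t$ first affects $a$ at time $t+h+1$. Hence $J(\sigma^{h-1})\cdots J(\sigma^0)J_0^{N-h}z$ has the same first component as $J_0^Nz$. Lemma~\ref{lem:dom}(ii) provides a suitable $\sigma^h$.

\smallskip
\emph{C.2) If $\ell(z)\ne0$, then for every large $N$ there is a pass of length $N$ whose matrix annihilates $z$.}

By Lemma~\ref{lem:dom}(i),
\[
z_0:=\frac{J_0^{N-h}z}{4^{N-h}\ell(z)}\longrightarrow\zeta'(0)=\zeta'(c4^{-h})\qquad(N\to\infty).
\]
By~\eqref{eq:tangent} and $\theta'(c)=0$, the nominal slopes take $\zeta'(0)$ to zero in $h+1$ steps. The first components along the way are $E,4E,\dots,4^hE$. We construct a nearby trajectory from $z_0$.

The state $z_0$ determines $\beta_0,\dots,\beta_{h-1}$ and $a_0,\dots,a_h$, all within $o(1)$ of their nominal values. Since $D$ is onto, we can choose $\beta_h$ within $o(1)$ of its nominal value such that $a_{h+1}=2a_h+hD\beta_h=0$. Put $\beta_{h+1}=\dots=\beta_{2h}=0$, as in the nominal trajectory. It remains to solve
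\[
M(\sigma^j,a_j)=-\beta_{j+h}-(h-1)L\beta_j-Ka_j,\qquad 0\le j\le h,
\]
modulo $\R\one$. The nominal slopes satisfy these equations up to $o(1)$. By Lemma~\ref{lem:nominal}(i) and $a_j\to4^jE$, the maps $M(\cdot,a_j)$ have uniformly bounded right inverses for large $N$. So there are exact solutions within $o(1)$ of the nominal slopes. This proves C.2.

\smallskip
By C.1 and C.2, two consecutive passes can send any given vector into $Z_0$. All pass matrices preserve $Z_0$. We now choose passes of heights $c_1,\dots,c_{2d}$, two at a time. If the product chosen so far has a nonzero image in $Z/Z_0$, the next two passes can lower the dimension of that image. Thus, for any $N_0$, there are $2d$ passes of length at least $N_0$ whose product maps $Z$ into $Z_0$.

Let $(x_t)$ be the periodic sequence obtained by concatenating these passes, and put
\[
a_t=x_tE,\qquad \beta_t=\frac{x_{t+1}-2x_t}{h}\,\chi .
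\]
The first equation of~\eqref{eq:aux} holds. The second prescribes $\Phi(x_tE)$ as a linear function of $x_t,\dots,x_{t+h+1}$. If $x_t$ is not marked, these numbers are successive iterates of $\theta$, and the nominal feedback satisfies the equation. If $x_t$ is marked, they differ from those iterates by $O(4^{-N_0})$. By Lemma~\ref{lem:nominal}(i), the equation then holds after a change of size $O(4^{-N_0})$ in $\phi(x_t)$.

Each marked point is visited once per period. For large $N_0$, one admissible feedback therefore realizes all these values and all the chosen slopes.
\end{proof}

\subsection{Realization of the feedback by subtypes}\label{sec:real}

Take the feedback and the orbit of Lemma~\ref{lem:orbit}. Replace each function of the feedback by the maximum of its tangent lines at the finitely many points $x_t$. The new functions, again called $\phi$, are admissible and piecewise linear. They are affine near each $x_t$, with the same values and slopes there as before. Hence the orbit persists and is asymptotically stable.

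\begin{lemma}[Realization]\label{lem:real}
There are independent, finitely supported random vectors $\xi_v\in\R^r$, $v\in\Sigma$, and constants $e_v$ such that:
\begin{enumerate}
\item for every $v$ and all $a$ in a neighborhood of the finite set $\{x_tE\}$,
\[
\sum_{w:\,v^\top w=0}\kappa_{vw}\,\Ex\big|v^\top aw+\xi_v^\top w+v^\top\xi_w\big|=\Phi(a)_v+e_v;
\]
\item $\sum_v\pi_v\,\Ex(v\xi_v^\top+\xi_vv^\top)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A piecewise linear convex function on $[0,2]$ with slopes in $[-c,c]$ equals $c\,\Ex|x+\tau|$ plus a constant, for some finitely supported $\tau$. Indeed, put mass $s/(2c)$ at $-x$ for each interior point $x$ where the slope jumps by $s$. Then divide the remaining mass between $1$ and $-3$ so as to match the initial slope. Let $\hat\tau_v$ represent $\phi_v$ in this way with $c=1/16$. For an active pair $p=\{v,w\}$, let $\hat\tau_p$ represent $\phi_{vw}$ with $c=1/(8|\Sigma|^2)$.

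Assign pairwise distinct integers $k_v,k_p\ge2$ to all types and active pairs, and let $\Lambda$ be large. Define independent random variables $\tau_v$ as the following mixtures:
\begin{itemize}
\item $\Lambda$ and $-\Lambda+\hat\tau_v$, with probability $1/4$ each;
\item $k_p\Lambda$ and $-k_p\Lambda+\hat\tau_p$, with probability $1/(4|\Sigma|)$ each, for every active pair $p$ containing $v$;
\item $k_v\Lambda$ and $-k_v\Lambda$, sharing the remaining probability equally.
\end{itemize}
Let $p=\{v,w\}$ be active. The coefficient of $\Lambda$ in $\tau_v+\tau_w$ has a symmetric distribution. When it is nonzero, its sign is the slope of $|x+\tau_v+\tau_w|$ on $[0,2]$. These outcomes therefore contribute a constant to $\Ex|x+\tau_v+\tau_w|$. The coefficient is zero on three events, of probabilities $1/16$, $1/16$ and $1/(8|\Sigma|^2)$. On these events $\tau_v+\tau_w$ has the law of $\hat\tau_v$, $\hat\tau_w$ and $\hat\tau_p$ respectively. Hence
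\begin{equation}\label{eq:mix}
\Ex|x+\tau_v+\tau_w|=(\phi_v+\phi_w+\phi_{vw})(x)+\text{const}\qquad\text{on }[0,2].
\end{equation}

Choose small vectors $\nu_v$ with $|\nu_v^\top w|\ne|v^\top\nu_w|$ for all orthogonal pairs of types; a generic choice has this property. With independent uniform signs, set
\[
\xi_v=\tau_vEv\pm\nu_v+\alpha_vv ,
\]
where the numbers $\alpha_v$ are still free. For an orthogonal pair,
\[
\xi_v^\top w+v^\top\xi_w=(\tau_v+\tau_w)\,v^\top Ew\pm\nu_v^\top w\pm v^\top\nu_w .
\]
Suppose that the pair is active. The function in~\eqref{eq:mix} is affine near each $x_t$, so the small centered terms $\pm\nu_v^\top w\pm v^\top\nu_w$ do not change the expectation. We obtain the corresponding term of $\Phi(a)_v$, plus a constant independent of $t$. If the pair is not active, then $v^\top Ew=0$ and $v^\top aw$ is near zero. In that case $\Ex|v^\top aw\pm\nu_v^\top w\pm v^\top\nu_w|$ is constant, by the choice of the $\nu_v$. This proves (i) for every $\alpha$.

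The terms $\alpha_vv$ add $2D\alpha$ to the sum in (ii). Since $D$ is onto, we can choose $\alpha$ so that (ii) holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
Split each type $v$ into subtypes $(v,\xi)$, one for each value $\xi$ of $\xi_v$. For $\varepsilon\ge0$, and for a vector $\mu\in\R^\Sigma$ to be chosen, give this subtype the vector $v+\varepsilon\xi$ and the weights
\[
\pi_{(v,\xi)}=\pi_v\,\mathbb{P}(\xi_v=\xi),\qquad u_{(v,\xi)}=u_v(1+\varepsilon\mu_v).
\]
At $\varepsilon=0$ this population is stationary with factor $\rho>\Gamma$.

For $\varepsilon>0$, write $A=I+\varepsilon a$ and $b_k=\one+\varepsilon\beta_k$ in~\eqref{eq:pop}. The normalization of the states selects representatives of $a$ modulo $\R I$ and of $\beta_k$ modulo $\R\one$. Let $\bar\beta_{k,v}=\Ex\,\beta_{k,(v,\xi_v)}$. We expand~\eqref{eq:pop} using~\eqref{eq:stat} and Lemma~\ref{lem:real}(ii). Modulo $\R I$ and $\R\one$, and uniformly on bounded sets, this gives
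\begin{align*}
a^+&=2a+hD\bar\beta_0+O(\varepsilon),\\
\beta_{h,(v,\xi)}&=\big((I-L)\mu-(h-1)L\bar\beta_0-Ka\big)_v-e'_{v,\xi}\\
&\qquad-\sum_{w:\,v^\top w=0}\kappa_{vw}\,\Ex\big|v^\top aw+\xi^\top w+v^\top\xi_w\big|+O(\varepsilon).
\end{align*}
Here $e'_{v,\xi}=\sum_w\kappa_{vw}\sign(v^\top w)(\xi^\top w+v^\top\Ex\xi_w)$ depends neither on the state nor on $\mu$. Since $I-L$ is invertible on $\R^\Sigma/\R\one$, we can choose $\mu$ so that $(I-L)\mu$ equals the vector $(e_v+\Ex\,e'_{v,\xi_v})_v$ modulo $\R\one$.

Let $\Psi$ be the continuous map obtained by dropping the terms $O(\varepsilon)$. By Lemma~\ref{lem:real}(i), near the periodic orbit the averaged variables $(a,\bar\beta_0,\dots,\bar\beta_{h-1})$ evolve under $\Psi$ exactly by~\eqref{eq:aux}. After $h$ steps, the full state is a continuous function of the initial averaged variables. Hence $\Psi$ also has an asymptotically stable periodic orbit.

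Such an orbit has a compact neighborhood that $\Psi$ maps into its interior. By uniform convergence, the exact map does the same for all small $\varepsilon>0$. In the original variables, this neighborhood is a trap within $O(\varepsilon)$ of $(I,\one,\dots,\one)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

In the homophily-based model, appraisals converge from every initial matrix without zero rows, and the agents whose appraisals survive form balanced cliques. In large groups, however, neither model guarantees that any appraisal survives, even for almost all initial conditions.

The groups in our construction are very large, and we give no lower bound on the measure of the open sets. Theorems~\ref{thm:HbM} and~\ref{thm:IbM} are thus consistent with the statistical estimates of~\cite{Mei} for eight agents. They rule out an almost-sure balance theorem valid for all group sizes.

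We have not determined the smallest group in which balance can fail robustly. We also leave open whether the probability of failure tends to zero with the group size under the sampling laws above, and whether every solution of the influence-based model converges.

\begin{thebibliography}{99}\small
\bibitem{AW} D.~Aeyels and J.~L. Willems. Pole assignment for linear time-invariant systems by periodic memoryless output feedback. \emph{Automatica}, 28:1159--1168, 1992.
\bibitem{BDP} C.~Bonatti, L.~J. D\'iaz and E.~R. Pujals. A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. \emph{Ann. of Math.}, 158:355--418, 2003.
\bibitem{CH} D.~Cartwright and F.~Harary. Structural balance: a generalization of Heider's theory. \emph{Psychological Review}, 63:277--293, 1956.
\bibitem{CFPB} P.~Cisneros-Velarde, N.~E. Friedkin, A.~V. Proskurnikov and F.~Bullo. Structural balance via gradient flows over signed graphs. arXiv:1909.11281.
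\bibitem{Franks} J.~Franks. Necessary conditions for stability of diffeomorphisms. \emph{Trans. Amer. Math. Soc.}, 158:301--308, 1971.
\bibitem{Heider} F.~Heider. Attitudes and cognitive organization. \emph{J. Psychology}, 21:107--112, 1946.
\bibitem{HLL} Z.-M. Hong, H.-J. Lai and J.-B. Liu. Induced subgraphs of product graphs and a generalization of Huang's theorem. arXiv:2001.00730.
\bibitem{Huang} H.~Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. \emph{Ann. of Math.}, 190:949--955, 2019.
\bibitem{KGG} K.~Ku{\l}akowski, P.~Gawro\'nski and P.~Gronek. The Heider balance: a continuous approach. \emph{Int. J. Mod. Phys. C}, 16:707--716, 2005.
\bibitem{Liu} F.~Liu, S.~Cui, W.~Mei, F.~D\"orfler and M.~Buss. Interplay between homophily-based appraisal dynamics and influence-based opinion dynamics: modeling and analysis. arXiv:2005.11252.
\bibitem{Marvel} S.~A. Marvel, J.~Kleinberg, R.~D. Kleinberg and S.~H. Strogatz. Continuous-time model of structural balance. \emph{Proc. Natl. Acad. Sci. USA}, 108:1771--1776, 2011.
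\bibitem{MCFD} W.~Mei, G.~Chen, N.~E. Friedkin and F.~D\"orfler. Structural balance and interpersonal appraisals dynamics: beyond all-to-all and two-faction networks. arXiv:2012.10151.
\bibitem{Mei} W.~Mei, P.~Cisneros-Velarde, G.~Chen, N.~E. Friedkin and F.~Bullo. Dynamic social balance and convergent appraisals via homophily and influence mechanisms. \emph{Automatica}, 110:108580, 2019. arXiv:1710.09498.
\bibitem{MAW} A.~S. Morse, B.~D.~O. Anderson and W.~A. Wolovich. Deadbeat control using periodic feedback. In \emph{Proc. IEEE Conf. on Decision and Control}, page 1726, 1984.
\bibitem{Newhouse} S.~E. Newhouse. Diffeomorphisms with infinitely many sinks. \emph{Topology}, 13:9--18, 1974.
\bibitem{Paley} R.~E.~A.~C. Paley. On orthogonal matrices. \emph{J. Math. and Phys.}, 12:311--320, 1933.
\bibitem{Traag} V.~A. Traag, P.~Van Dooren and P.~De Leenheer. Dynamical models explaining social balance and evolution of cooperation. \emph{PLoS ONE}, 8:e60063, 2013.
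\bibitem{Review} G.~Vaccario, P.~J. G\'orski, G.~Andres, M.~S. Mariani and J.~A. Ho{\l}yst. Structural balance in complex networks: from measurement to dynamics, emergence and implications. arXiv:2611.21963.
\end{thebibliography}

\end{document}
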